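\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb,natbib,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\Reg}{\operatorname{Regret}}

\title{Dyadic Reinforcement Learning with Bounded Carryover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret guarantee of dyadic reinforcement learning requires that actions in one time block have no effect on later blocks. General reinforcement learning allows such effects, but its regret grows with the persistence of the state, even when the persistent part cannot be controlled. We study $K$ dyads followed for $W$ blocks each, in a fully observed tabular environment that is the same for all dyads and blocks. The environment has \emph{carryover at most $\tau$} if any trajectory can be coupled with the optimally treated one so that it never falls behind by more than $\tau$ in future value. Given $\tau$, and no information about which part of the state is controllable, a polynomial-time algorithm has regret $\tilde O(\sqrt{KW})$, up to factors polynomial in $\tau$ and the size of a block. The bound involves no diameter, span or mixing time, and it holds even for one dyad. With one decision per block, $S\ge4$ states, $A\ge2$ actions and $\tau\ge1$, the minimax regret is $\tilde\Theta(S\sqrt{\tau AKW})$, provided $W$ is at least $K+A$ times a polynomial in $S\tau$. This is $\sqrt S$ times the rate for value span $\tau$. The matching upper bound uses a second algorithm that is not known to be efficient.
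\end{abstract}

\section{Introduction}\label{sec:intro}

In a mobile health trial, two kinds of influence pass from one week to the next. The first comes from the interventions: a week of frequent prompts may leave a participant tired of them. The second would be present under any intervention: a medical complication may lower every outcome for months. The second kind can be far larger and can last far longer. Only the first gives a reason to plan ahead.

\citet{li2023} developed dyadic reinforcement learning (RL) for trials in which a patient and a care partner, together called a dyad, receive interventions over a sequence of time blocks. They let the high-level state follow an arbitrary Markov chain across blocks, assume that actions do not affect this chain, and prove a regret bound of order $\sqrt{KW}$ for $K$ dyads and $W$ blocks. They regard this assumption as an approximation that controls noise. Much of their simulation study examines what happens when it fails, and they interpret the results as a trade-off between bias and variance.

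We ask whether the $\sqrt{KW}$ rate survives when actions do affect later blocks, while the rest of the state remains arbitrarily persistent. There are three obstacles.
\begin{enumerate}
\item Ignoring delayed effects gives linear regret as soon as they change the optimal action.
\item Planning over the whole trial brings in value differences of order $W$ that no action can influence. The noise in estimating them enters every decision.
\item The algorithm is not told which part of the state it can influence, and the state need not split into a controlled and an uncontrolled part in any useful way.
\end{enumerate}

We measure delayed effects by one number, the \emph{carryover} $\tau$ (Definition~\ref{def:carry}). It bounds, along every sample path, how much future value a dyad can lose through the treatment it has received so far. It is zero in the model of \citet{li2023}, and it never exceeds the span of the value function. All results concern a fully observed tabular environment shared by all dyads and blocks, and our algorithms take $\tau$ as an input. Write $T=KW$. We make three contributions.
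\begin{enumerate}
\item We give a polynomial-time algorithm with regret $\tilde O(\sqrt T)$, up to factors polynomial in $\tau$ and the size of a block, for all $K$ and $W$ (Theorem~\ref{thm:eff}). It adds one step to optimistic value iteration. At each block boundary, it sorts the values and shortens every gap between neighbors to at most $\tau$.
\item For one decision per block, which is the ordinary tabular Markov decision process (MDP), we determine the minimax regret in long trials. For $\tau\ge1$ it is $S\sqrt{\tau AT}$ up to logarithms (Theorems~\ref{thm:sharp} and~\ref{thm:lower}, Corollary~\ref{cor:minimax}). The upper bound uses a fixed-point computation that is not known to be efficient. The leading term of the polynomial-time algorithm is larger by $\sqrt S$.
\item We show that a better analysis of existing minimax-optimal algorithms cannot give these guarantees. Each such algorithm pays for persistence in some environment with no carryover at all (Proposition~\ref{prop:adapt}).
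\end{enumerate}

Section~\ref{sec:method} describes the model and the algorithm. Section~\ref{sec:bounds} states the results. The proofs and the second algorithm are in the appendices.

\subsection{Related work}

\paragraph{Regret over Long Horizons}
For an ordinary MDP with episodes of length $W$, the minimax regret is of order $\sqrt{WSAT}$ for large $T$ \citep{azar2017,zhang2021}. For a single long trajectory, bounds depend on the diameter \citep{jaksch2010} or on the span $\mathrm{sp}$ of the optimal bias function \citep{bartlett2009,fruit2018}. The optimal rate $\sqrt{\mathrm{sp}\cdot SAT}$ was obtained by \citet{zhang2019} and \citet{boone2024}. \citet{zamir2026} refine it to a bound in terms of the cumulative variance of the optimal value. Uncontrolled parts of the state contribute to all of these quantities. When an irreversible event changes the reward level, the span is of order $W$ and span-based bounds for a single trajectory are vacuous. The carryover may still be constant.

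The closest algorithmic idea to ours is span clipping \citep{fruit2018,zamir2026}, which caps values at a fixed distance above their minimum. Clipping erases the differences among all states above the cap. Our compression keeps small differences at every level. Large gaps between sorted potentials also appear in the work of \citet{boros2010} on solving games with a known model.

\paragraph{Between Bandits and Reinforcement Learning}
\citet{zanette2018,zanette2019} give RL algorithms that attain contextual bandit rates when the contexts are independent over time. \citet{zhang2022}, motivated by mobile health, test whether Markov transitions depend on the action. Their regret guarantee is the one for general MDPs. Proposition~\ref{prop:adapt} shows that adaptation has a polynomial price when the contexts are Markov. \citet{jiang2015} study a shortened planning horizon as a form of regularization. Our method plans to the end of the trial.

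\paragraph{Exogenous States}
\citet{dietterich2018} use an additive decomposition of the reward to remove exogenous variation. \citet{efroni2022} learn which coordinates are controllable when the others do not affect the reward. \citet{wan2024} and \citet{maran2026} assume that the decomposition and the controlled dynamics are known. The guarantees in these last three papers grow polynomially with the episode length. We need no decomposition, and uncontrolled variables may affect both the rewards and the effects of actions.

\section{Dyadic RL with Carryover}\label{sec:method}

\subsection{Notation and setup}

Dyads $k=1,\dots,K$ arrive one after another, and each is followed for blocks $w=1,\dots,W$. A block has $H$ decision stages with disjoint finite state sets $\cX_1,\dots,\cX_H$. The set $\cS=\cX_1$ consists of the high-level states, and we put $\cX_{H+1}=\cS$. There are $A$ actions. Each visit to a pair $z=(x,a)$ with $x\in\cX_h$ produces a fresh draw of a reward in $[0,1]$ and a next state in $\cX_{h+1}$. The law of the draw is unknown and depends only on $z$. Write $r(z)$ for the mean reward and $P_z$ for the law of the next state. The state drawn at stage $H$ starts the next block. The first state $s_{k,1}$ of each dyad may be random or chosen on the basis of the past. Put
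\[
S=|\cS|,\qquad X=\sum_{h=1}^H|\cX_h|,\qquad N=XA,\qquad T=KW .
\]
In the setting of \citet{li2023}, stage $1$ selects the high-level action, and later states are triples $(s^{\rm high},a^{\rm high},s^{\rm low})$. Our $H$ is thus their $H+1$. The case $H=1$ is an ordinary tabular MDP.

A \emph{block policy} $\pi$ assigns an action to each state. Started from $s\in\cS$, it earns expected reward $r^\pi(s)$ in the block and leads to a next high-level state with law $P^\pi_s$. For $f:\cS\to\mathbb R$, let
\[
B^\pi f(s)=r^\pi(s)+P^\pi_sf,\qquad Bf(s)=\max_\pi B^\pi f(s).
\]
The optimal values are $V_{W+1}=0$ and $V_w=BV_{w+1}$. We measure regret against the policy that is optimal for the whole trial:
\[
\Reg=\E\Big[\sum_{k=1}^KV_1(s_{k,1})-\text{total reward collected}\Big].
\]
Let $\Delta_w(s,\pi)=V_w(s)-B^\pi V_{w+1}(s)\ge0$. Number all blocks by $t=1,\dots,T$, and let $w_t$ and $s_t$ be the position and first state of block $t$. If block $t$ follows a block policy $\pi_t$, then telescoping gives $\Reg=\E\sum_t\Delta_{w_t}(s_t,\pi_t)$.

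The \emph{span} of the environment is $\max_{w,s,s'}\{V_w(s')-V_w(s)\}$. The symbols $c$ and $C$ denote positive absolute constants, $\lesssim$ hides such a constant, and a tilde hides logarithmic factors.

\subsection{An assumption on the environment}

\begin{definition}[Carryover]\label{def:carry}
The environment has \emph{carryover at most $\tau$} if there are sets $R_1,\dots,R_{W+1}\subseteq\cS\times\cS$, each containing the diagonal, such that for all $w\le W$ and $(s,s')\in R_w$:
\begin{enumerate}
\item[(i)] $V_w(s')-V_w(s)\le\tau$;
\item[(ii)] there is a block policy $\pi'$ with $\Delta_w(s',\pi')=0$ such that, for every block policy $\pi$, the laws $P^\pi_s$ and $P^{\pi'}_{s'}$ have a coupling supported on $R_{w+1}$.
\end{enumerate}
\end{definition}

Here $s$ is the actual state of the dyad, and $s'$ is a state it could be in had it been treated optimally. Condition (ii) makes $R$ a probabilistic simulation relation in the style of \citet{jonsson1991}. The algorithm knows neither the sets $R_w$ nor the couplings. Four cases illustrate the definition.
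\begin{enumerate}
\item \emph{No delayed effects.} If $P^\pi_s$ does not depend on $\pi$, as in \citet{li2023}, then the diagonal gives $\tau=0$.
\item \emph{Bounded span.} Taking $R_w=\cS\times\cS$ shows that the carryover is at most the span.
\item \emph{An exogenous component.} Let $s=(\xi,\zeta)$, where the law of the next $\xi$ depends only on the current $\xi$. Relate states with the same $\xi$. The carryover is then at most the range of $V_w$ over $\zeta$ with $\xi$ fixed. For example, if $\zeta$ records the last $m$ high-level actions, then $\tau=mH$ works. A dyad can copy the high-level actions that would be taken from the related state, and the two records agree after $m$ blocks. The chain $\xi$ is arbitrary and may have several absorbing states.
\item \emph{Bounded individual effects.} Suppose that the next high-level state is a function of $s$, $\pi$ and fresh noise. Suppose also that any two treatment histories with a common start and common noise lead to states whose values differ by at most $\tau$. Then the pairs reachable in this way satisfy the definition. The two histories need never reach the same state.
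\end{enumerate}

\subsection{The algorithm}

Put $L=S\tau$ and $D=L+H$. For $v:\cS\to[0,\infty)$ define
\begin{equation}\label{eq:compress}
\psi_v(y)=\Leb\Big([0,y]\cap\bigcup_{s\in\cS}[v(s),v(s)+\tau]\Big),\qquad \Phi v(s)=\psi_v(v(s)),
\end{equation}
where $\Leb$ is Lebesgue measure. Thus $\Phi$ sorts the values, moves the smallest to zero, and replaces each gap $g$ between neighbors by $\min(g,\tau)$. With $\tau=3$, the values $(5,6,900,902)$ become $(0,1,4,6)$. The compressed values always lie in $[0,L]$.

Let $n(z)$ be the largest power of two not exceeding the number of visits to $z$ before the current block, with $n(z)=0$ if there are none. Let $\hat r(z)$ and $\hat P_z$ be the empirical estimates from the first $n(z)$ visits, chosen as any valid mean and law if $n(z)=0$. Write $\sigma_z(f)$ and $\hat\sigma_z(f)$ for the standard deviations of $f$ under $P_z$ and $\hat P_z$. Set $\ell=C_0\log(2NT(1+\tau))$ for a sufficiently large absolute constant $C_0$. With $\epsilon=S\ell/n(z)$, we use a bonus of the form introduced by \citet{zhang2021}:
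\[
b_z(f)=\sqrt\epsilon+\max\{2\sqrt\epsilon\,\hat\sigma_z(f),\,4D\epsilon\},\qquad b_z(f)=\infty\ \text{ if }n(z)=0 .
\]

\begin{algorithm}[ht]
\caption{Gap-compressed value iteration}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} a carryover bound $\tau$.
\For{block $t=1,\dots,T$}
\If{$t=1$ or some $n(z)$ has changed}
\State $u_{W+1}\gets0$.
\For{$w=W,\dots,1$}
\State $U_{H+1}\gets u_{w+1}$.
\For{$h=H,\dots,1$ and $x\in\cX_h$}
\State $U_h(x)\gets\max_a\min\{\hat r(x,a)+\hat P_{x,a}U_{h+1}+b_{x,a}(U_{h+1}),\,D\}$.
\State Let $\pi^{(w)}(x)$ be a maximizing action.
\EndFor
\State $u_w\gets\Phi U_1$.
\EndFor
\EndIf
\State Follow $\pi^{(w_t)}$ during the block.
\EndFor
\end{algorithmic}
\end{algorithm}

When $\tau=0$, all $u_w$ vanish and Algorithm~\ref{alg:main} optimizes each block separately, as dyadic RL does. When $\tau$ is large, it plans over the whole trial with essentially uncompressed values.

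The compressed values are not upper bounds on $V_w$, and they may be very far from $V_w$. The analysis instead tracks how much they overrate the actual state $s$ relative to a related state $s'$. If $s$ ranks above $s'$, compression can only reduce this error. If $s$ ranks below $s'$ and their difference is shortened, then $s$ remains at least $\tau$ below $s'$. By condition (i), it is then not overrated at all.

\section{Regret Bounds}\label{sec:bounds}

\begin{theorem}[A polynomial-time algorithm]\label{thm:eff}
In the setting of Section~\ref{sec:method}, suppose that the carryover is at most the input $\tau\ge0$. For all $K$ and $W$, Algorithm~\ref{alg:main} satisfies
\[
\Reg\lesssim\ell\sqrt{H(H+S\tau)\,SXA\,KW}+\ell^2H(H+S\tau)X^2A .
\]
It computes at most $1+N\ell$ plans, each with $O(WNX)$ arithmetic operations.
\end{theorem}

The length of the trial enters only through the total number of blocks. In particular, the regret is sublinear for a single dyad, without resets and without any assumption that states communicate.

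For $\tau=0$, neither the algorithm nor its proof uses estimates of the transitions between blocks. An uncontrolled high-level chain may then vary with $w$, so the theorem covers the full model of \citet{li2023}. In terms of their augmented state count $\bar S$, we have $X\le H\bar S$. Our leading term is then $\tilde O(H^{3/2}\sqrt{\bar SSAT})$, while theirs is $\tilde O(H^3\bar S^{3/2}\sqrt{SAT})$.

The bound degrades continuously if Definition~\ref{def:carry} holds only approximately. Suppose that the coupled pair $(y,y')$ in (ii) may leave $R_{w+1}$, but that
\begin{equation}\label{eq:leak}
\E\big[(L+V_{w+1}(y')-V_{w+1}(y))_+\,\mathbf 1\{(y,y')\notin R_{w+1}\}\big]\le\varepsilon .
\end{equation}
Then Theorem~\ref{thm:eff} holds with an additional term $\varepsilon KW$.

We next determine the optimal dependence on all parameters for ordinary MDPs in long trials.

\begin{theorem}[A sharper upper bound]\label{thm:sharp}
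Let $H=1$, $S\ge2$ and $\tau\ge1$. The algorithm of Appendix~\ref{app:sharp}, given $\tau$, satisfies
\[
\Reg\lesssim\ell^2S\sqrt{\tau AKW}+\ell^4(K+A)(S\tau)^C
\]
in every environment with carryover at most $\tau$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $H=1$, $S\ge4$, $A\ge2$, $\tau\ge1$, $W\ge S\tau$ and $KW\ge\tau S^4A$. For every algorithm, there are an initial distribution and an environment with carryover at most $\tau$ for which $\Reg\ge cS\sqrt{\tau AKW}$.
\end{theorem}

\begin{corollary}[Minimax regret]\label{cor:minimax}
Let $H=1$, $S\ge4$, $A\ge2$ and $\tau\ge1$. If $W\ge(K+A)(S\tau)^{C'}$ for a sufficiently large absolute constant $C'$, then the minimax regret over environments with carryover at most $\tau$ is $\tilde\Theta(S\sqrt{\tau AKW})$.
\end{corollary}

The corollary follows from the two theorems because $(K+A)^2\le2AK(K+A)$. It says that carryover $\tau$ is as hard as span $S\tau$, however large the actual span is. The factor $S$ has a simple source. The states may form a ladder whose rungs differ in value by $\tau$. Chance selects a rung, and treatment moves the dyad up by at most one. Individual effects are then at most $\tau$, but they must be detected in noise of size $S\tau$. The upper bound shows that variation on any larger scale can be discarded.

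The main difficulty in Theorem~\ref{thm:sharp} is that compressed values depend on the data and are not known to converge to a fixed function. Theorem~\ref{thm:eff} handles this by a union bound over all value vectors, which costs $\sqrt S$. To remove this cost, we use the fact that compression is a monotone map of one real variable. We approximate that map at $O(\log S)$ resolutions and apply chaining to the resulting value functions.

Our last result separates these guarantees from those of existing algorithms.

\begin{proposition}[No free adaptation]\label{prop:adapt}
Let $H=1$, $S=A=2$ and $1\le m\le W/2$. Suppose that an algorithm has regret at most $\rho_0>0$ in all environments with carryover zero, and at most $\rho_1$ in all environments with span at most $m$. Then $\rho_1\ge c\min\{T,\,mT/\rho_0\}$.
\end{proposition}

Suppose that $\rho_1=\tilde O(\sqrt{mT})$, as for the optimal span-based algorithms, and that $T/m$ exceeds a suitable polylogarithmic factor. Then $\rho_0=\tilde\Omega(\sqrt{mT})$. With $m=W/2$, the same argument shows that a minimax-optimal episodic algorithm has regret $\tilde\Omega(W\sqrt K)$ in some environment without delayed effects. Algorithm~\ref{alg:main} with any fixed $\tau$ has regret $\tilde O(\sqrt{KW})$ there. The proposition also shows that no single algorithm attains $\tilde O(\sqrt{\tau T})$ for all $\tau\ge1$ at once, so prior knowledge of $\tau$ is needed for the optimal rate.

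\section*{Discussion}

In the tabular model, ruling out delayed effects is stronger than the $\sqrt{KW}$ rate requires. It suffices to know a bound on their size for each dyad. Several limitations remain.
\begin{enumerate}
\item The variables that carry delayed effects must be observed, and all dyads must share one environment. The test bed of \citet{li2023} also has unobserved burden and differences between dyads. We do not cover these, and we report no simulations.
\item The minimax rate is established for $H=1$ and long trials. The polynomial in Corollary~\ref{cor:minimax} has high degree. For many short trials, the leading terms of Theorems~\ref{thm:eff} and~\ref{thm:lower} differ by $\sqrt S$.
\item We do not know whether a polynomial-time algorithm attains the rate of Theorem~\ref{thm:sharp}.
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

The new ingredient is Lemma~\ref{lem:key}. The estimates that follow it use the methods of \citet{azar2017} and \citet{zhang2021}.

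\subsection{Compression adds no bias}

For $f:\cS\to\mathbb R$, define the \emph{excess}
\[
\exc_wf(s)=\max_{s':(s,s')\in R_w}\big\{f(s)-f(s')+V_w(s')-V_w(s)\big\}.
\]
It is nonnegative, because $R_w$ contains the diagonal. If $f$ takes values in $[0,L]$, then $\exc_wf\le L+\tau\le2L$. Applying (ii) to the pair $(s,s)$ and then (i) at $w+1$ also gives
\begin{equation}\label{eq:gap}
\Delta_w(s,\pi)\le H+\tau\le D .
\end{equation}

\begin{lemma}\label{lem:key}
Let $f\in[0,L]^{\cS}$ and $v\ge Bf$. For all $w\le W$, $s$ and $\pi$,
\[
\Delta_w(s,\pi)\le v(s)-B^\pi f(s)+P^\pi_s\exc_{w+1}f-\exc_w(\Phi v)(s).
\]
\end{lemma}

\begin{proof}
If $v(s)\ge v(s')$, then $\Phi v(s)-\Phi v(s')\le v(s)-v(s')$, since $\psi_v$ is $1$-Lipschitz. If $v(s)<v(s')$, the interval $[v(s),v(s)+\tau]$ in \eqref{eq:compress} gives $\Phi v(s')-\Phi v(s)\ge\min\{v(s')-v(s),\tau\}$. In both cases,
\[
\Phi v(s)-\Phi v(s')\le\max\{v(s)-v(s'),-\tau\}.
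\]
For $(s,s')\in R_w$, add $V_w(s')-V_w(s)\le\tau$ to both sides. The right side becomes at most $\max\{\exc_wv(s),0\}$. Hence $\exc_w(\Phi v)\le\exc_wv$.

Now fix $(s,s')\in R_w$ and take $\pi'$ from (ii). Then
\begin{align*}
(v-V_w)(s')&\ge B^{\pi'}f(s')-B^{\pi'}V_{w+1}(s')=P^{\pi'}_{s'}(f-V_{w+1}),\\
(v-V_w)(s)&=v(s)-B^\pi f(s)-\Delta_w(s,\pi)+P^\pi_s(f-V_{w+1}).
\end{align*}
The coupled pair $(y,y')$ of (ii) satisfies $(f-V_{w+1})(y)-(f-V_{w+1})(y')\le\exc_{w+1}f(y)$. Subtracting the first line from the second and maximizing over $s'$ gives
\[
\exc_wv(s)\le v(s)-B^\pi f(s)-\Delta_w(s,\pi)+P^\pi_s\exc_{w+1}f .\qedhere
\]
\end{proof}

Under \eqref{eq:leak}, a pair outside $R_{w+1}$ contributes at most $L+V_{w+1}(y')-V_{w+1}(y)$ in the coupling step. Both \eqref{eq:gap} and Lemma~\ref{lem:key} then hold with an additional $\varepsilon$. The couplings are used nowhere else, so this adds $\varepsilon T$ to the final bound.

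\subsection{Concentration and optimism}

We use the following form of \citet[Theorem~1]{audibert2009}. For $n$ i.i.d.\ variables in an interval of length $d$, with empirical standard deviation $\hat\sigma$, the sample mean is within $\hat\sigma\sqrt{2x/n}+3dx/n$ of the true mean with probability at least $1-3e^{-x}$.

Let $G^f_h$ be the true optimal value from stage $h$ to the end of one block, with terminal value $f$. Thus $G^f_{H+1}=f$ and $G^f_1=Bf$. Generate $T$ draws for each pair in advance. With probability at least $1-1/T$, the following hold for every stage $h$, every pair $z$ at that stage and every sample size $1\le n\le T$:
\begin{align}
|\hat r(z)-r(z)|&\le\sqrt{\ell/n},\label{eq:E1}\\
\hat P_z(y)&\le(1+\lambda)P_z(y)+\ell/(\lambda n)&&\text{for all $y$ and }\lambda\in(0,1],\label{eq:E2}\\
|(\hat P_z-P_z)G^f_{h+1}|&\le\sqrt{S\ell/n}\;\hat\sigma_z(G^f_{h+1})+DS\ell/n&&\text{for all }f\in[0,L]^{\cS}.\label{eq:E3}
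\end{align}
The first is Hoeffding's inequality. The second is Bernstein's inequality followed by the AM--GM inequality. For the third, apply the cited bound on a grid of at most $(T+1)^S$ terminal values with mesh $L/T$. The map $f\mapsto G^f_{h+1}$, the means and the standard deviation are all $1$-Lipschitz in the supremum norm, so the rounding error is absorbed by the last term.

Call a block \emph{good} if the estimates in use satisfy these inequalities for all pairs with $n(z)\ge1$. This is determined at the start of the block, and the expected number of other blocks is at most one. By \eqref{eq:E2} and $\hat\sigma_z(g)^2\le\hat P_z(g-P_zg)^2$, every $g$ with values in $[0,D]$ satisfies
\begin{equation}\label{eq:compare}
(\hat P_z-P_z)g\le\lambda P_zg+\frac{XD\ell}{\lambda n},\qquad
\hat\sigma_z(g)^2\le2\sigma_z(g)^2+\frac{XD^2\ell}{n}.
\end{equation}

The map $g\mapsto\hat P_zg+b_z(g)$ is nondecreasing on functions with values in $[0,D]$. Indeed, it is continuous and piecewise smooth in each coordinate $g(y)$. Its derivative is $\hat P_z(y)$ where $\hat\sigma_z(g)<2D\sqrt\epsilon$, and elsewhere it is
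\[
\hat P_z(y)\big[1+2\sqrt\epsilon\,(g(y)-\hat P_zg)/\hat\sigma_z(g)\big]\ge0 .
\]
Fix a block $t$. Let $U_1,\dots,U_{H+1}$ be the functions computed for position $w_t$ in the current plan, and put $f_t=U_{H+1}$ and $v_t=U_1$. If the block is good, then monotonicity, \eqref{eq:E1}, \eqref{eq:E3} and backward induction give $U_h\ge G^{f_t}_h$ for all $h$. In particular, $v_t\ge Bf_t$.

\subsection{Summing over blocks}

A pair is visited at most once per block, and its $i$th visit has $n(z)\vee1\ge i/2$. Consequently,
\begin{equation}\label{eq:count}
\sum_{\text{all visits}}\frac1{n(z)\vee1}\le N\ell,\qquad\text{and the plan changes at most $N\ell$ times.}
\end{equation}
For the pair $z_h=(x_h,a_h)$ visited at stage $h$ of block $t$, define
\[
\beta_{t,h}=\big(U_h(x_h)-r(z_h)-P_{z_h}U_{h+1}\big)_+\le D,\qquad
\sB=\E\sum_{t,h}\beta_{t,h},\qquad \sV=\E\sum_{t,h}\sigma_{z_h}(U_{h+1})^2 .
\]
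Let $\E_t$ denote expectation given the history at the start of block $t$, and let $s_t^+$ be the state produced at its end.

\paragraph{Regret in terms of $\sB$.}
Telescoping within the block gives $v_t(s_t)-B^{\pi_t}f_t(s_t)\le\E_t\sum_h\beta_{t,h}$. Use Lemma~\ref{lem:key} in good blocks and \eqref{eq:gap} in the others. This gives
\[
\Reg\le\sB+3D+\E\sum_t\big[\exc_{w_t+1}f_t(s_t^+)-\exc_{w_t}(\Phi v_t)(s_t)\big].
\]
If $w_t=W$, then $f_t=0$ and the positive term vanishes. If $w_t<W$ and the plan does not change, then $f_t=\Phi v_{t+1}$ and the positive term cancels the next negative term. Therefore
\begin{equation}\label{eq:regB}
\Reg\le\sB+3D+2DN\ell .
\end{equation}

\paragraph{The total variance.}
If $g$ and $g'$ take values in $[0,d]$ and $g(x)\le\rho+P_zg'$ with $\rho\ge0$, then $g(x)^2-(P_zg')^2\le2d\rho$. Equivalently,
\begin{equation}\label{eq:var}
\sigma_z(g')^2\le P_z(g'^2)-g(x)^2+2d\rho .
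\end{equation}
Apply this with $g=U_h$, $g'=U_{h+1}$ and $\rho=1+\beta_{t,h}$. Within block $t$, the squares telescope in expectation to $f_t(s_t^+)^2-v_t(s_t)^2$. Since $0\le\Phi v_t\le v_t$, these terms telescope across blocks as before. Hence
\begin{equation}\label{eq:V}
\sV\le2D(HT+\sB)+D^2N\ell .
\end{equation}

\paragraph{The bound on $\sB$.}
In a good block, write $G_h=G_h^{f_t}$ and $F_h=U_h-G_h\in[0,D]$. For $z=z_h$ with $n=n(z)\ge1$,
\[
\beta_{t,h}\le b_z(U_{h+1})+\sqrt{\ell/n}+|(\hat P_z-P_z)G_{h+1}|+\big((\hat P_z-P_z)F_{h+1}\big)_+ .
\]
By \eqref{eq:compare}, the last term is at most $P_zF_{h+1}/(2H)+2HXD\ell/n$. By \eqref{eq:E3}, the third term is at most $\sqrt\epsilon\,\hat\sigma_z(U_{h+1})+\sqrt\epsilon\,\hat\sigma_z(F_{h+1})+D\epsilon$. Moreover, \eqref{eq:compare} and $S\le X$ give
\[
\sqrt\epsilon\,\hat\sigma_z(F_{h+1})\le\sqrt{2\epsilon D\,P_zF_{h+1}}+\frac{XD\ell}n\le\frac{P_zF_{h+1}}{2H}+\frac{2HXD\ell}n .
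\]
Applying \eqref{eq:compare} also to $\hat\sigma_z(U_{h+1})$, we obtain
\[
\beta_{t,h}\le\gamma_{t,h}+\frac{P_zF_{h+1}}H,\qquad
\gamma_{t,h}=C\bigg[\sqrt{\frac{S\ell}{n\vee1}}\big(1+\sigma_z(U_{h+1})\big)+\frac{HXD\ell}{n\vee1}\bigg].
\]
This also holds for $n=0$, because $\beta_{t,h}\le D$. Now $F_{H+1}=0$ and
\[
F_h(x_h)\le\beta_{t,h}+P_zF_{h+1}\le\gamma_{t,h}+(1+1/H)P_zF_{h+1}.
\]
So $\E_tF_h(x_h)\le e\,\E_t\sum_{h'}\gamma_{t,h'}$ for every $h$, and thus $\E_t\sum_h\beta_{t,h}\le4\,\E_t\sum_h\gamma_{t,h}$. Blocks that are not good contribute at most $HD$ to $\sB$. The Cauchy--Schwarz inequality, \eqref{eq:count} and \eqref{eq:V} now give
\[
\sB\lesssim\ell\sqrt{SN(HT+\sV)}+\ell^2HXDN\lesssim\ell\sqrt{SNDHT}+\ell\sqrt{SND\,\sB}+\ell^2HXDN .
\]
It follows that $\sB\lesssim\ell\sqrt{SNDHT}+\ell^2HXDN$. With \eqref{eq:regB}, this proves the regret bound. The operation count follows from \eqref{eq:count} and the description of the algorithm. \qed

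\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Here $H=1$, so a block is a single step, $X=S$ and $D=L+1\le2L$. We combine chaining \citep{dudley1967} with the use of reference value functions \citep{zhang2020} and with explicit exploration in the manner of \citet{kearns2002}.

\subsection{Reference functions}

Put $J=\lceil\log_2S\rceil$ and $m=\lceil2S^2L\rceil$. For $0\le j\le J$, let $\mathcal E_j$ consist of the subsets of $[0,L+1]$ that are unions of exactly $2^j$ distinct intervals $[i2^{-j},(i+1)2^{-j}]$ with $i$ an integer. Each $E\in\mathcal E_j$ has measure one. Define
\[
\psi^E(y)=\Leb([0,y]\setminus E),\qquad f^E_0=0,\qquad f^E_{k+1}=\psi^E\circ Bf^E_k .
\]
The map $\psi^E$ is nondecreasing and $1$-Lipschitz, and $\psi^E(L+1)=L$. Hence $f_k^E$ takes values in $[0,L]$ and is nondecreasing in $k$. Let
\[
\cF_j=\{f^E_k:E\in\mathcal E_j,\ 0\le k<m\},\qquad\cF_{-1}=\{0\}.
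\]
These families do not depend on the data, and $|\cF_j|\le m(2S(L+1))^{2^j}$. For $C_0$ large enough, a union bound lets us add the following to \eqref{eq:E1}--\eqref{eq:E3} and to the definition of a good step. For all $0\le j\le J$, $f\in\cF_j$ and $f'\in\cF_{j-1}$,
\begin{equation}\label{eq:E4}
|(\hat P_z-P_z)(f-f')|\le\sqrt{2^j\ell/n}\;\hat\sigma_z(f-f')+L2^j\ell/n .
\end{equation}

Take any $u\in[0,L]^{\cS}$ and any $f^{(j)}\in\cF_j$, and write
\[
u=(u-f^{(J)})+\sum_{j=0}^J(f^{(j)}-f^{(j-1)}).
\]
Apply \eqref{eq:E3} to $(u-f^{(J)}+L)/2$ and \eqref{eq:E4} to each increment. The triangle inequality for $\hat\sigma_z$ and the bounds $S\le2^J<2S$ show that, at a good step,
\begin{equation}\label{eq:chain}
|(\hat P_z-P_z)u|\le\Gamma_z(u):=3\sum_{j=-1}^J\sqrt{\frac{2^j\ell}n}\,\min_{f\in\cF_j}\hat\sigma_z(u-f)+\frac{8LS\ell}n .
\end{equation}

The families $\cF_j$ depend on the unknown environment. Define $\hat f^E_k$ and $\hat\Gamma_z$ in the same way from the empirical Bellman operator. To compare the two versions, put $\alpha(z)=4L\min\{1,\sqrt{S\ell/n(z)}\}$ and
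\[
\omega_0=0,\qquad\omega_{k+1}(s)=\max_a\{\alpha(s,a)+\hat P_{s,a}\omega_k\}.
\]
The sequence $\omega_k$ is nondecreasing. At a good step, \eqref{eq:E1} and \eqref{eq:E3} give
\begin{equation}\label{eq:alpha}
|\hat r(z)-r(z)|+|(\hat P_z-P_z)f|\le\alpha(z)\qquad\text{for all }f\in[0,L]^{\cS}.
\end{equation}
Induction on $k$ then gives $|f^E_k-\hat f^E_k|\le\omega_k$.

Call $s$ \emph{settled} if $\omega_m(s)\le1/(SL)$. Every pair $z=(s,a)$ at a settled state has $n(z)\ge1$. At a good step it also satisfies $\hat\sigma_z(f_k^E-\hat f_k^E)^2\le L\hat P_z\omega_{m-1}\le1/S$ for all $k<m$. Since $\sum_{j\le J}2^{j/2}\le5\sqrt S$, we obtain
\begin{equation}\label{eq:close}
|\Gamma_z(u)-\hat\Gamma_z(u)|\le15\sqrt{\ell/n}.
\end{equation}

\subsection{The algorithm}

For $u\in[0,L]^{\cS}$, set $\bar Bu(s)=L+1$ if $s$ is not settled. Otherwise set
\[
\bar Bu(s)=\max_{z=(s,a)}\min\Big\{\hat r(z)+\hat P_zu+\hat\Gamma_z(u)+16\sqrt{\ell/n(z)},\ L+1\Big\}.
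\]
The map $u\mapsto\Phi\bar Bu$ is continuous from $[0,L]^{\cS}$ to itself, so it has a fixed point by Brouwer's theorem. The algorithm has three rules.
\begin{enumerate}
\item At the start, and whenever some $n(z)$ changes, compute the lexicographically smallest fixed point $u$ and put $v=\bar Bu$.
\item At a settled state, if no excursion is in progress, take an action that attains $v(s)$.
\item At any other state, if no excursion is in progress, start an \emph{excursion}. Follow the $m$-step policy that attains $\omega_m(s)$, computed from the estimates at this moment, for $m$ steps or until the dyad ends.
\end{enumerate}
By \eqref{eq:E1}, \eqref{eq:chain} and \eqref{eq:close}, we have $v\ge Bu$ at every good step. Call a step \emph{regular} if it is good and is not part of an excursion. For the pair $z=(s,a)$ played at a regular step, the same inequalities give
\begin{equation}\label{eq:beta}
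0\le\beta:=v(s)-r(z)-P_zu\le2\Gamma_z(u)+32\sqrt{\ell/n}.
\end{equation}

\subsection{Approximating the fixed point}

\begin{lemma}\label{lem:ref}
Suppose that $u=\Phi v$ and $v\ge Bu$. For each $-1\le j\le J$ there is $f\in\cF_j$ such that $g^{(j)}=u-f$ takes values in $[0,L]$ and, for every pair $z=(s,a)$,
\[
g^{(j)}(s)\le\big[v(s)-r(z)-P_zu\big]+3\cdot2^{-j}+P_zg^{(j)} .
\]
\end{lemma}

\begin{proof}
For $j=-1$, this follows from $u\le v$ and $r\le1$. Let $j\ge0$ and $\eta=2^{-j}$. Write $\psi=\psi_v$ and $\varphi(y)=y-\psi(y)$. The function $\varphi$ is nondecreasing and $1$-Lipschitz, with $\varphi(0)=0$ and $\varphi(L+1)\ge1$. For $0\le i\le2^j$, let $y_i$ be the first point at which $\varphi=i\eta$. Put $y^*=y_{2^j}\in[1,L+1]$.

We have $y_{i+1}\ge y_i+\eta$. For $i<2^j$, let $I_i$ be the interval of length $\eta$ with left endpoint $\eta\lfloor y_i/\eta\rfloor$. These intervals are distinct and lie in $[0,y^*]$, so their union $E$ belongs to $\mathcal E_j$.

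Let $y\in[y_i,y_{i+1}]$. The interval $[0,y]$ contains $I_0,\dots,I_{i-1}$ and a part of $I_i$ of length at least $\min(y-y_i,\eta)$. It does not meet $I_{i'}$ for $i'\ge i+2$. Also $i\eta\le\varphi(y)\le i\eta+\min(y-y_i,\eta)$. Hence $\varphi(y)\le\Leb([0,y]\cap E)\le\varphi(y)+2\eta$. In other words,
\[
\psi-2\eta\le\psi^E\le\psi\ \text{ on }[0,y^*],\qquad\text{and}\qquad\psi^E(y^*)=y^*-1 .
\]

Write $f_k=f_k^E$. We claim that $f_k\le\min(u,y^*-1)$ for all $k$. This holds for $k=0$. If it holds for $k$, then $Bf_k\le y^*$ and $Bf_k\le Bu\le v$. So $f_{k+1}\le y^*-1$ and $f_{k+1}\le\psi\circ Bf_k\le\psi\circ v=u$, which proves the claim.

The increments $f_{k+1}(s)-f_k(s)$ are nonnegative, and their sum over $s$ and $k<m$ is at most $SL$. Some $k<m$ therefore has $f_{k+1}-f_k\le SL/m\le\eta$ at every state. For this $k$,
\[
u(s)-f_k(s)\le\psi(v(s))-\psi(Bf_k(s))+3\eta\le v(s)-Bf_k(s)+3\eta\le v(s)-r(z)-P_zf_k+3\eta .
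\]
Taking $f=f_k$ proves the lemma.
\end{proof}

\subsection{Counting excursions}

At most $K$ excursions are cut short by the end of a dyad. In expectation, at most one starts at a step that is not good. Consider any other excursion, and freeze the estimates at its first state $s$. Let $z_1,\dots,z_m$ be its pairs, and let $Y$ be the conditional expectation of $\sum_i\alpha(z_i)$ in the true environment. Telescoping gives
\[
\omega_m(s)=Y+\E\sum_{i=1}^m(\hat P_{z_i}-P_{z_i})\omega_{m-i}\le(1+4m)Y,
\]
where we used $0\le\omega_{m-i}\le4Lm$ and \eqref{eq:alpha}. As $s$ is not settled, $Y\ge1/(5mSL)$.

Put $p=1/(40m^2SL^2)$ and $n_0=S\ell/p^2$. Pairs with $n(z)\ge n_0$ contribute at most $4Lpm=1/(10mSL)$ to $Y$. The whole sum is at most $4Lm$. So the excursion visits a pair with $n(z)<n_0$ with conditional probability at least $p$. Such a pair had fewer than $2n_0$ visits when the excursion began, so this event occurs in at most $3n_0SA$ excursions. The expected number of excursions under consideration is thus at most $3n_0SA/p$.

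Let $\Lambda$ be $K+SA\ell$ plus the expected number of steps that are not regular. We have shown that
\begin{equation}\label{eq:Lambda}
\Lambda\lesssim(K+A\ell)(S\tau)^C .
\end{equation}

\subsection{Summing over steps}

Divide the regular steps into maximal consecutive runs that lie in one dyad and use the same estimates. The expected number of runs is at most $\Lambda$. Within a run, $u$, $v$ and the functions $g^{(j)}$ of Lemma~\ref{lem:ref} are fixed. Let $\sB$ and $\sV_j$ now denote the expected sums of $\beta$ and $\sigma_z(g^{(j)})^2$ over regular steps.

Apply Lemma~\ref{lem:key} with $f=u=\Phi v$ at regular steps, and \eqref{eq:gap} at the others. The excess telescopes within each run, so
\begin{equation}\label{eq:reg2}
\Reg\le\sB+4L\Lambda .
\end{equation}
Likewise, Lemma~\ref{lem:ref} and \eqref{eq:var} give $\sV_j\le2L(\sB+3\cdot2^{-j}T)+L^2\Lambda$. Since $2^j\le2S$,
\begin{equation}\label{eq:Vj}
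2^j\sV_j\lesssim LT+SL\,\sB+SL^2\Lambda .
\end{equation}
The term $LT$ is the same at every level. The logarithm of the number of reference functions grows like $2^j$, while the variance they leave unexplained falls like $2^{-j}$.

By \eqref{eq:beta}, \eqref{eq:chain} and \eqref{eq:compare}, every regular step satisfies
\[
\beta\lesssim\sum_{j=-1}^J\sqrt{2^j\ell/n}\;\sigma_z(g^{(j)})+\sqrt{\ell/n}+LS\ell/n .
\]
Sum this using the Cauchy--Schwarz inequality, \eqref{eq:count}, \eqref{eq:Vj} and $J+2\le\ell$. We get
\[
\sB\lesssim\ell^2\sqrt{SA\,(LT+SL\,\sB+SL^2\Lambda)}+\ell^2LS^2A ,
\]
and therefore $\sB\lesssim\ell^2\sqrt{SALT}+\ell^4LS^2A+\ell^2SL(A+\Lambda)$. Substituting $L=S\tau$ and using \eqref{eq:Lambda} and \eqref{eq:reg2} completes the proof. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The environments.}
There are $I=2\lfloor S/4\rfloor$ rungs $1,\dots,I$ and $q=S-I$ decision states. Thus $S/4\le I\le S/2\le q$. Put $m=I\tau$, so that $2\le m\le W/2$. The reward is $i/I$ at rung $i$ and zero at a decision state.

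Let $\nu_i=\min(i,I+1-i)$ and $p(i)=\nu_i^2/Z$, where $Z=\sum_i\nu_i^2\ge I^3/12$. Let $p^+$ be the law of $\min(i+1,I)$ for $i\sim p$, and put $p_\delta=(1-\delta)p+\delta p^+$ for $\delta\le1/2$. We have $|p^+(i)-p(i)|\le4\nu_i/Z$ and $p_\delta\ge p/2$. Hence
\[
\kappa:=\mathrm{KL}(p\,\|\,p_\delta)\le\sum_i\frac{(p(i)-p_\delta(i))^2}{p_\delta(i)}\le\frac{32\delta^2I}Z\le\frac{384\,\delta^2}{I^2}.
\]

Each decision state $d$ has one good action $a_d$. After any step, with probability $1/m$ the next state is a uniformly random decision state. Otherwise a rung stays where it is, while a decision state $d$ moves to a random rung. That rung has law $p_\delta$ if the action was $a_d$, and law $p$ if not. Each dyad starts at a uniformly random decision state with probability $1/m$, and at rung $1$ otherwise.

\paragraph{Their carryover.}
The Bellman equation gives
\[
V_w(i+1)-V_w(i)=\tau\big(1-(1-1/m)^{W+1-w}\big)\in[0,\tau].
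\]
So $a_d$ is optimal at $d$. Let $R_w$ consist of the diagonal and the pairs $(i,i+1)$. Couple two copies so that they jump to the same decision state at the same time. Couple $p$ with $p_\delta$ so that the second rung equals the first or exceeds it by one. This verifies Definition~\ref{def:carry}.

Call a step \emph{early} if $w\le W/2$. At least $T/3$ steps are early. Since $p(I)\le1/2$, a wrong action at a decision state in an early step has
\[
\Delta_w\ge(1-1/m)\,\delta\,(1-p(I))\,\tau(1-e^{-1})\ge\delta\tau/8 .
\]

\paragraph{Information.}
We use the averaging argument of \citet{auer2002}. Draw the good actions independently and uniformly. The schedule of visits to decision states is independent of the actions, so we may condition on it. Fix $d$ and the good actions at the other decision states. Let $n$ and $n'$ be the numbers of visits and of early visits to $d$. Let $N_a$ and $N'_a$ count the plays of $a$ among them.

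Write $\E_a$ for expectation when $a_d=a$, and $\E_0$ for expectation when $d$ has no good action. Pinsker's inequality and the chain rule give $\E_aN'_a\le\E_0N'_a+n'\sqrt{\kappa\,\E_0N_a/2}$. Averaging over $a$ shows that the expected number of wrong early plays at $d$ is at least
\[
n'/2-n^{3/2}\sqrt{\kappa/(2A)} .
\]
The count $n$ is binomial with mean $\mu=T/(mq)\ge I^2A$. So $\E n'\ge\mu/3$ and $\E n^{3/2}\le(\E n^2)^{3/4}\le2\mu^{3/2}$. Choose $\delta=(I/400)\sqrt{A/\mu}\le1/2$. The expectation of the last display is then at least $\mu/6-\mu/12=\mu/12$. Summing over $d$, the average regret is at least
\[
\frac{q\mu\,\delta\tau}{96}=\frac{\sqrt{qI\tau AT}}{38400}\ge cS\sqrt{\tau AT}.
\]
Some choice of good actions has regret at least this average. \qed

\subsection{Proof of Proposition~\ref{prop:adapt}}

Let $\theta=\min\{1/4,m/\rho_0\}$. We build two environments with states $s\in\{0,1\}$, actions $a\in\{0,1\}$, initial state $0$ and deterministic rewards $(1+2s)/4-\theta a/8$. In both, the state is kept with probability $1-1/m$ and is redrawn otherwise. A redrawn state equals $1$ with probability $1/2$ in $M_0$, and with probability $1/2+\theta a$ in $M_1$. Then $M_0$ has carryover zero. In both environments,
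\[
V_w(1)-V_w(0)=\tfrac m2\big(1-(1-1/m)^{W+1-w}\big),
\]
so both have span at most $m$.

In $M_0$, action $1$ has gap $\theta/8$. In $M_1$, action $0$ has gap at least $\theta(1-e^{-1})/2-\theta/8\ge\theta/8$ whenever $w\le W/2$, which covers at least $T/3$ steps. Let $N_1$ count the plays of action $1$, and let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the history. The regret bound in $M_0$ gives $\E_0N_1\le8\rho_0/\theta$. By convexity, each play of action $1$ contributes at most $3\theta^2/m$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$. Thus $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le24\theta\rho_0/m\le24$.

The Bretagnolle--Huber inequality states that $\mathbb P_0(\mathcal A)+\mathbb P_1(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ for every event $\mathcal A$. Adding the regrets in the two environments therefore gives
\[
2\rho_1\ge\frac{\theta T}{48}\big[\mathbb P_0(N_1\ge T/6)+\mathbb P_1(N_1<T/6)\big]\ge\frac{e^{-24}}{96}\,\theta T ,
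\]
which proves the claim. \qed

\end{document}
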